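\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{natbib}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\tv{\operatorname{TV}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cN{\mathcal{N}}
\newcommand\cS{\mathcal{S}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{The Exact Price of Certifying $\ell_p$ Robustness by Random Smoothing in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the sharp leading constant, how much noise random smoothing needs in order to certify an $\ell_p$ ball of radius $\epsilon$ in $\R^d$ from a score gap $\delta$, for all $2\le p\le\infty$. \citet{blum} proved a lower bound of order $\epsilon^2d^{1-2/p}(1-\delta)/\delta^2$ per pixel and asked whether it can be improved. We show that as $d\to\infty$ the optimum is $(K(\delta)+o(1))\epsilon^2d^{1-2/p}$ for an explicit function $K$. The isotropic Gaussian attains it exactly when $\delta$ is at most a threshold $\delta_1\approx0.998$; beyond the threshold, a Gaussian with an atom at the origin does. We then allow arbitrary input-dependent smoothing of images in $[0,1]^d$, subject to a bound $\delta$ in total variation. For every $p>2$ we find the limit of the least achievable squared error, as the value of a one-pixel problem involving Fisher information. At any fixed radius this limit is $(1-\delta)/4$ per pixel, the error of showing the image with probability $\delta$ and a gray image otherwise.
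\end{abstract}

\section{Introduction}

Random smoothing turns an arbitrary classifier into a certifiably robust one by voting over noisy copies of the input. With Gaussian noise it certifies Euclidean balls whose radius does not depend on the dimension \citep{cohen}. For $p>2$, one can certify an $\ell_p$ ball of radius $\epsilon$ by enclosing it in a Euclidean ball of radius
\[
t=\epsilon\, d^{1/2-1/p},
\]
but the noise must then grow with $d$. \citet{blum}, \citet{kumar} and \citet{yang} showed that this order of growth cannot be avoided.

\paragraph{Open problems in random smoothing.} These results leave two questions. The first, raised by \citet{blum}, is whether their bound is tight. It falls short of the Gaussian variance by a factor of about $500$ for small score gaps, and by an unbounded factor for gaps near one. This leaves room for a noise distribution, tailored to the $\ell_p$ ball, that is far better than the Gaussian. The second question is whether the image is really lost. Noise of large variance can sometimes be removed, and a defender may also adapt the noise to the input or exploit the bounded range of the pixels. We answer both questions in the high-dimensional limit.

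\paragraph{Preliminaries.} Let $\cD$ be a distribution on $\R^d$ and $f$ a randomized base classifier with finitely many labels. The score of a label $y$ at $x$ is $G_y(x)=\Pr_{\eta\sim\cD}(f(x+\eta)=y)$. The smoothed classifier returns a label of highest score, and the \emph{gap} at $x$ is the difference between the two highest scores. We write $\cD+v$ for the law of $\eta+v$. Throughout, $\epsilon>0$ and $0<\delta<1$.

\begin{definition}[robustness and stability]
The distribution $\cD$ is \emph{$(\epsilon,\delta)$-robust} in $\ell_p$ if, for every $f$ and every $x$ with gap larger than $\delta$, the smoothed classifier is constant on $\{x+v:\norm v_p\le\epsilon\}$. It is \emph{$(\epsilon,\delta)$-stable} in $\ell_p$ if $\tv(\cD,\cD+v)\le\delta$ whenever $\norm v_p\le\epsilon$.
\end{definition}

\citet[Lemma 1.1 and Theorem 1.2]{blum} prove that robustness implies stability, and that for $p\ge2$ stability implies
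\begin{equation}\label{eq:blum}
\E\norm\eta_2^2\ge\frac{1-\delta}{800\,\delta^2}\,\epsilon^2d^{2-2/p}.
\end{equation}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
\[
z_\delta=\Phi^{-1}\Big(\frac{1+\delta}2\Big),\qquad T(\mu)=2\Phi(\mu/2)-1.
\]
For $\mu\ge0$ we have $T(\mu)=\tv(\cN(0,1),\cN(\mu,1))$. The \emph{spiked Gaussian} $\cG_{q,\tau}$ is the mixture of $\cN(0,\tau^2I)$, with weight $q$, and the point mass at the origin, with weight $1-q$.

\subsection{Our results}

\paragraph{Sharp bound on noise magnitude.} We begin with the optimal form of \eqref{eq:blum}. Let $z_*\approx1.191$ be the positive root of $z\varphi(z)=2\Phi(-z)$, let $\delta_0=2\Phi(z_*)-1\approx0.766$, and define
\[
\kappa(\delta)=\frac1{4z_\delta^2}\quad(\delta\le\delta_0),\qquad
\kappa(\delta)=\frac{1-\delta}{4z_*^2(1-\delta_0)}\approx0.754\,(1-\delta)\quad(\delta\ge\delta_0).
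\]

\begin{theorem}\label{thm:stable}
There is an absolute constant $C$ such that, for all $d,\epsilon,\delta$ and $2\le p\le\infty$, every distribution on $\R^d$ that is $(\epsilon,\delta)$-stable in $\ell_p$ satisfies
\[
\E\norm\eta_2^2\ge(1-Cd^{-1/4})\,\kappa(\delta)\,\epsilon^2d^{2-2/p}.
\]
Some spiked Gaussian is $(\epsilon,\delta)$-stable and has $\E\norm\eta_2^2=\kappa(\delta)\epsilon^2d^{2-2/p}$.
\end{theorem}

\paragraph{Sharp bound for certification.} Robustness is strictly stronger than stability, and it has a different price. For $1-\delta/2<q\le1$ let
\[
\mu_\delta(q)=-\Phi^{-1}\Big(\frac1{2q}\Big)-\Phi^{-1}\Big(\frac{1-\delta}{2q}\Big)>0,
\qquad\text{and put}\qquad
K(\delta)=\min_{1-\delta/2<q\le1}\frac q{\mu_\delta(q)^2}.
\]

\begin{theorem}[exact hardness of random smoothing]\label{thm:robust}
For every $\delta$ and $\gamma>0$ there is an $n_0$ with the following property. If $2\le p\le\infty$ and $\cD$ is $(\epsilon,\delta)$-robust in $\ell_p$ on $\R^d$, then every set $A$ of $n\ge n_0$ coordinates satisfies
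\[
\frac1n\sum_{i\in A}\E\eta_i^2\ge(K(\delta)-\gamma)\,\epsilon^2n^{1-2/p}.
\]
In every dimension, some spiked Gaussian is $(\epsilon,\delta)$-robust and has $\E\eta_i^2=K(\delta)\epsilon^2d^{1-2/p}$ for all $i$. Moreover $\frac12z_\delta^{-2}\le K(\delta)\le z_\delta^{-2}$, and $K(\delta)=z_\delta^{-2}$ if and only if $\delta\le\delta_1$, where $\delta_1\approx0.998$ is the root of $z_\delta=\sqrt{2\pi}+(1-\delta)/\varphi(z_\delta)$.
\end{theorem}

The value $z_\delta^{-2}$ is that of the Gaussian certificate of \citet{cohen} on the enclosing Euclidean ball. In a binary problem with a fixed top score of at most $0.999$, therefore, no noise of the same magnitude improves the Gaussian $\ell_p$ radius by more than a factor $1+o(1)$. The gain over \eqref{eq:blum} tends to $1600/\pi$ as $\delta\to0$. It is unbounded as $\delta\to1$, where $K(\delta)$ has order $1/\log\frac1{1-\delta}$ instead of $1-\delta$. Taking $A$ to be the least noisy $1\%$ of the coordinates strengthens the per-pixel bound of \citet[Theorem 1.3]{blum} in the same way.

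\paragraph{Arbitrary smoothing of bounded images.} A \emph{scheme} is a Markov kernel $x\mapsto Q_x$ from $[0,1]^d$ to $\R^d$. It is $(\epsilon,\delta)$-stable in $\ell_p$ if $\tv(Q_x,Q_{x'})\le\delta$ whenever $\norm{x-x'}_p\le\epsilon$. Stability is still necessary for robustness, because the proof of Lemma 1.1 of \citet{blum} involves only the two distributions being compared. Define
\[
D_{d,p}(\epsilon,\delta)=\inf_{Q\text{ stable}}\ \sup_{x\in[0,1]^d}\ \frac1d\,\E_{Y\sim Q_x}\norm{Y-x}_2^2 .
\]
Post-processing preserves stability, so this is the error that remains after the best possible denoising.

A \emph{pixel channel} $W$ is a family of positive $C^2$ functions $W_y$ on $[0,1]$ that sum to one, indexed by a finite set of outputs $y\in[0,1]$. Its risk and Fisher information are
\[
R_W(x)=\sum_y(y-x)^2W_y(x),\qquad I_W(x)=\sum_y\frac{W_y'(x)^2}{W_y(x)}.
\]
For a probability measure $\omega$ on $[0,1]$ and a random pixel channel $W$, set
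\begin{align*}
B(\omega,W)&=\sup_{w\ge0,\ \norm w_{L^p(\omega)}\le1}\E\,T\bigg(t\Big(\int w^2I_W\,d\omega\Big)^{1/2}\bigg),\\
\cE_p(t,\delta)&=\sup_\omega\ \inf\Big\{\E\int R_W\,d\omega\ :\ W\text{ takes finitely many values},\ B(\omega,W)\le\delta\Big\}.
\end{align*}
Here $\omega$ plays the role of the histogram of the image, and the deterministic function $w$ describes how the adversary divides its budget among intensities. For $p=\infty$ the supremum is attained at $w\equiv1$.

\begin{theorem}\label{thm:schemes}
For $2<p\le\infty$ and $t>0$,
\[
\lim_{d\to\infty}D_{d,p}\big(t\,d^{1/p-1/2},\delta\big)=\cE_p(t,\delta).
\]
\end{theorem}

\begin{corollary}\label{cor:ends}
Let $2<p\le\infty$. If $\delta+3t<1$, then $\kappa(\delta+3t)\,t^2\le\cE_p(t,\delta)\le\kappa(\delta)\,t^2$. As $t\to\infty$, $\cE_p(t,\delta)\to(1-\delta)/4$. For every fixed $\epsilon>0$,
\[
\lim_{d\to\infty}D_{d,p}(\epsilon,\delta)=\frac{1-\delta}4 .
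\]
\end{corollary}

For small $t$, then, adaptivity and denoising gain nothing to first order. At a fixed radius, no stable scheme does asymptotically better than erasing the whole image with probability $1-\delta$.

\subsection{Technical overview}

\paragraph{Warm-up: a clipped linear test.} We shift the noise towards a random corner $s\in\{\pm1\}^d$ of the cube. Given $\eta$, the statistic $\ip s\eta$ is a sum of independent terms, but it is far from Gaussian when a few coordinates of $\eta$ dominate. Clipping the coordinates repairs this at a small cost in signal. On average over $s$, any noise is then at least as easy to tell from its shift as a Gaussian of random variance, up to a small error. Optimizing the law of that variance gives a convex envelope, which is attained by a spiked Gaussian.

\paragraph{From the average direction to a single direction.} An average over $s$ does not suffice for Theorem~\ref{thm:robust}. Robustness bounds one divergence in each direction, but which divergence it bounds depends on the direction. We therefore show that for most $s$ all the relevant divergences are large at once. For this we delete the leading principal components of the clipped noise, after which the performance of the test concentrates in $s$.

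\paragraph{Reduction to one pixel.} Given an arbitrary scheme, we feed it independent pixels and pass to a limit of the empirical distribution of input--output pairs. The limit is random, and it defines a random pixel channel. Correlating $s$ with the score of that channel shows that the scheme is no more stable than the channel applied to each pixel independently. Conversely, a scheme may choose its channel after seeing the histogram of the image, since the adversary can barely move the histogram.

\section{Related Works}

\paragraph{$\ell_p$ robustness.} The use of cube corners and the reduction to total variation come from \citet{blum}. \citet{kumar} bound the certified radius for i.i.d.\ noise, and match the Gaussian up to a constant factor within the generalized Gaussian family. \citet{yang} use metric cotype to bound the useful radius by $O(d^{1/p-1/2})$, even for input-dependent schemes. This is the closest precursor of Theorem~\ref{thm:schemes}: it identifies the scale, and we identify the limiting error at that scale. They also show that Wulff crystals are optimal level sets for infinitesimal shifts when the volumes of the level sets are prescribed. \citet{sukenik} study Gaussian noise with an input-dependent variance.

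\paragraph{Optimal noise in differential privacy.} Stability is $(0,\delta)$-differential privacy. In one dimension, \citet{geng} show that the best symmetric decreasing noise is uniform, with an atom at the origin when $\delta$ is large. \citet{dong} obtain a sharp Gaussian constant for Euclidean shifts within a class of log-concave noises. Closest to Theorem~\ref{thm:stable} is \citet[Theorem 3.1]{wei}: for Euclidean shifts and $\delta$ below a threshold, the Gaussian is asymptotically optimal among all additive noises, at every privacy level. That result contains the case $p=2$ of Theorem~\ref{thm:stable} for such fixed $\delta$, without a rate, and they leave rates open. Our proofs share two ideas with theirs: a linear test whose threshold depends on the norm of the sample, and a supporting line for the Gaussian profile. Their proof averages the noise over rotations, which does not preserve stability in $\ell_p$ for $p>2$. To our knowledge, Theorem~\ref{thm:stable} is new for all $p>2$, and Theorems~\ref{thm:robust} and~\ref{thm:schemes} are new in their whole range.

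\paragraph{Statistical tools.} The clipped score is due to \citet{huber}. That typical projections resemble Gaussian scale mixtures goes back to \citet{sudakov} and \citet{diaconis}. Correlation with a score is a known route to privacy lower bounds \citep{cai}, and Fisher information is known to govern optimal scalar noise under many compositions with small shifts \citep{alghamdi}. The upper bound in Theorem~\ref{thm:schemes} uses Le Cam's expansion of the likelihood ratio \citep[Chapter 7]{vaart}.

\section{Analysis of Main Results}

We use two forms of the central limit theorem. Let $X_i$ be independent and centered, with total variance $r$ and with $L=\sum_i\E|X_i|^3$, and let $G\sim\cN(0,1)$. Lindeberg's replacement inequality states that
\begin{equation}\label{eq:lindeberg}
\Big|\E\rho\Big(\sum_iX_i\Big)-\E\rho(\sqrt r\,G)\Big|\le C\norm{\rho'''}_\infty L\qquad\text{for }\rho\in C^3(\R).
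\end{equation}
For $r>0$, the nonuniform Berry--Esseen inequality of \citet{bikelis} states that
\begin{equation}\label{eq:bikelis}
\Big|\Pr\Big(\sum_iX_i\le x\Big)-\Phi(x/\sqrt r)\Big|\le\frac{CL}{(\sqrt r+|x|)^3}\qquad\text{for }x\in\R.
\end{equation}
Both constants are absolute.

\subsection{Analysis of Theorem \ref{thm:stable}}

In this subsection $c$ and $C$ denote positive absolute constants.

\paragraph{The Gaussian profile.} For distributions $P,Q$ and $\lambda>0$, let
\[
H_\lambda(P,Q)=\sup_{0\le f\le1}(Qf-\lambda Pf),\qquad h_\lambda(r)=H_\lambda\big(\cN(0,r),\cN(1,r)\big)\quad(r\ge0),
\]
where $Pf=\int f\,dP$. Thus $H_1=\tv$, $h_\lambda(0)=1$ and $h_1(r)=T(r^{-1/2})$. The next lemma is a calculation, given in Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
There is a convex, strictly decreasing function $\Lambda_\lambda\le h_\lambda$ on $[0,\infty)$ such that
\[
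\Lambda_\lambda(r)=\min_{0<q\le1}\big[1-q+q\,h_\lambda(r/q)\big]\qquad(r>0).
\]
It is $1$-Lipschitz in $\lambda$. For $\kappa=\kappa(\delta)$ we have $\Lambda_1(\kappa)=\delta$ and $\kappa|\Lambda_1'(\kappa)|\ge c\,\delta(1-\delta)$.
\end{lemma}

\paragraph{Clipping.} Let $\theta=d^{-1/2}$ and let $s$ be uniform on $\{\pm1\}^d$. Since $\norm{t\theta s}_p=\epsilon$, it suffices to compare the law $P$ of $\xi=\eta/t$ with $P+\theta s$. For $M\ge1$, let $\psi$ clip each coordinate to $[-2M,2M]$, and put
\[
a(x)=\theta\psi(x),\qquad V=\frac{\norm\xi_2^2}d,\qquad b=\frac{\#\{i:|\xi_i|\le M\}}d\ge1-\frac V{M^2}.
\]
Then $\norm{a(\xi)}_2^2\le V$, and every $x$ has $\norm{a(x)}_\infty\le2M\theta$ and $\norm{a(x)}_2\le2M$. Scalar clipping is nondecreasing and $1$-Lipschitz, and it is the identity within distance $1/2$ of $[-M,M]$. Hence the increments $\Delta_\pm=a(\xi\pm\theta s/2)-a(\xi)$ satisfy
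\begin{equation}\label{eq:clip}
\norm{\Delta_\pm}_2\le\theta/2,\qquad b/2\le\pm\ip s{\Delta_\pm}\le1/2 .
\end{equation}

\begin{lemma}\label{lem:average}
Suppose that $\sigma^2=\E V<\infty$ and $\E_s\tv(P,P+\theta s)\le\delta$. Then for every $M\ge1$,
\begin{align}
\delta&\ge\Lambda_1(\sigma^2)-C(M^{-2}+\theta M)\sigma^2,\label{eq:large}\\
\delta&\ge(1-C\theta M)\Lambda_1(\sigma^2)-2\sigma M^{-2}.\label{eq:small}
\end{align}
\end{lemma}

\begin{proof}
Test $\xi+\theta s/2$ against $\xi-\theta s/2$ with the set $\{x:\ip s{a(x)}>0\}$. By \eqref{eq:clip}, $\delta\ge\E\,\chi(\xi)$, where
\[
\chi(\xi)=\Pr_s\big(-b/2<\ip s{a(\xi)}\le b/2\big).
\]
We claim that
\begin{equation}\label{eq:pointwise}
\chi(\xi)\ge h_1(V)\Big(1-\frac{2V}{M^2}-C\theta M\min\{V,1\}\Big).
\end{equation}
We may assume that the bracket is positive, so that $b\ge1/2$. Let $r=\norm{a(\xi)}_2^2$. If $r=0$ then $\chi(\xi)=1$. Otherwise \eqref{eq:bikelis} applies with $L\le2M\theta r$ and gives
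\[
\chi(\xi)\ge T(b/\sqrt r)-\frac{C\theta Mr}{(\sqrt r+1/4)^3}\ge h_1(r)\big(b-C\theta M\min\{r,1\}\big).
\]
The second step uses the concavity of $T$ on $[0,\infty)$ and the bound $h_1(r)\ge c/(1+\sqrt r)$. Since $r\le V$ and $h_1$ decreases, \eqref{eq:pointwise} follows.

Now take expectations. Jensen's inequality gives $\E h_1(V)\ge\Lambda_1(\sigma^2)$. Bounding $h_1$ by $1$ in the two error terms yields \eqref{eq:large}. Using instead $Vh_1(V)\le\sqrt V$ and $\min\{V,1\}\le1$ yields \eqref{eq:small}, which is trivial if $C\theta M>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
For the lower bound we may assume that $d$ exceeds an absolute constant and that $\sigma^2=\E V=(1-x)\kappa(\delta)$ with $x>0$. We must show that $x\le C\theta^{1/2}$. By convexity and Lemma~\ref{lem:profile},
\[
\Lambda_1(\sigma^2)\ge\delta+c\,x\,\delta(1-\delta).
\]
The expansion of $\Phi^{-1}$ at $1/2$ also gives
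\begin{equation}\label{eq:kappa}
\kappa(\delta)=\frac{1+O(\delta^2)}{2\pi\delta^2}\qquad(\delta\le1/2).
\end{equation}

If $\delta\ge1/2$, then $\sigma^2\le C(1-\delta)$, and \eqref{eq:large} with $M=\theta^{-1/3}$ gives $x\le C\theta^{2/3}$.

If $\theta^{1/4}\le\delta\le1/2$, then $\sigma\le C/\delta$. Take $M=\theta^{-1/3}\delta^{-2/3}$, so that $\theta M=(\delta M)^{-2}=(\theta/\delta)^{2/3}\le\theta^{1/2}$. Dividing \eqref{eq:small} by $\delta$ gives $(1-C\theta^{1/2})(1+cx)\le1+C\theta^{1/2}$, and so $x\le C\theta^{1/2}$.

If $\delta<\theta^{1/4}$, let $n=\lceil\theta^{1/4}/\delta\rceil$, so that $\theta^{1/4}\le n\delta\le2\theta^{1/4}\le1/2$. By the triangle inequality, $\cD$ is $(n\epsilon,n\delta)$-stable. The previous case and \eqref{eq:kappa} give
\[
\sigma^2\ge(1-C\theta^{1/2})\,n^2\kappa(n\delta)\ge(1-C'\theta^{1/2})\,\kappa(\delta).
\]

For the upper bound, let $q$ attain the minimum in Lemma~\ref{lem:profile} at $\lambda=1$ and $r=\kappa(\delta)$, and let $\tau^2=t^2r/q$. If $\norm v_p\le\epsilon$ then $\norm v_2\le t$, so $\tv(\cG_{q,\tau},\cG_{q,\tau}+v)\le1-q+qh_1(r/q)=\delta$. Each coordinate has second moment $q\tau^2=\kappa(\delta)t^2$.
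\end{proof}

\subsection{Analysis of Theorem \ref{thm:robust}}

Write $\alpha=(1-\delta)/2$. We first express robustness, and then the constant $K(\delta)$, in terms of the divergences $H_\lambda$.

\begin{lemma}\label{lem:dual}
If $\cD$ is $(\epsilon,\delta)$-robust and $\norm v_p\le\epsilon$, then $\lambda\alpha+H_\lambda(\cD,\cD+v)\le1/2$ for some $\lambda\in[\frac12,\frac1{1-\delta}]$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$ let $\beta(u)=\sup\{(\cD+v)f:0\le f\le1,\ \cD f\le u\}$. This function is concave. Suppose that $\cD f<\alpha$, and consider the binary base classifier that outputs $1$ with probability $f$. At the origin, label $0$ wins with gap larger than $\delta$. It therefore has a highest score at $v$, which means $(\cD+v)f\le1/2$. By continuity, $\beta(\alpha)\le1/2$. If $\lambda$ is a supergradient of $\beta$ at $\alpha$, then
\[
(\cD+v)f\le\tfrac12+\lambda(\cD f-\alpha)\qquad\text{for all }0\le f\le1 .
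\]
This is the asserted inequality. The choices $f=1$ and $f=0$ give the bounds on $\lambda$.
\end{proof}

\begin{lemma}\label{lem:K}
If $0<\sigma^2<K(\delta)$, then $\lambda\alpha+\Lambda_\lambda(\sigma^2)>1/2$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
Otherwise $\lambda\alpha+1-q+qh_\lambda(\sigma^2/q)\le1/2$ for some $\lambda$ and $q$, and necessarily $q>1/2$. Put $\mu=\sqrt q/\sigma$ and $z=\Phi^{-1}(\alpha/q)$. Testing with a half-line gives $h_\lambda(\sigma^2/q)\ge\Phi(z+\mu)-\lambda\Phi(z)$. Hence $1-q+q\Phi(z+\mu)\le1/2$, that is, $\mu\le-\Phi^{-1}(1/(2q))-z$. The right side is positive only if $q>1-\delta/2$, and it then equals $\mu_\delta(q)$. Thus $\sigma^2\ge q/\mu_\delta(q)^2\ge K(\delta)$, a contradiction.
\end{proof}

\paragraph{A bound in most directions.} The number $\lambda$ in Lemma~\ref{lem:dual} depends on $v$. The next lemma allows us to choose $v$ before knowing $\lambda$.

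\begin{lemma}\label{lem:most}
Fix $\lambda,\sigma,\gamma>0$. As $d\to\infty$, uniformly over the laws $P$ of random vectors $\xi\in\R^d$ with $\E\norm\xi_2^2\le\sigma^2d$,
\[
\Pr_s\big(H_\lambda(P,P+\theta s)\ge\Lambda_\lambda(\sigma^2)-\gamma\big)\to1 .
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\lambda,\sigma,\gamma$. Put $\ell=\log\lambda$.

\emph{A smooth test.} There is a smooth $\rho:\R\to[0,1]$ with bounded derivatives such that the function $\Psi(x)=\rho(x+\frac12)-\lambda\rho(x-\frac12)$ satisfies
\begin{equation}\label{eq:rho}
\E\,\Psi(\sqrt r\,G-\ell r)\ge h_\lambda(r)-\gamma/2\qquad\text{for all }r\ge0 .
\end{equation}
Indeed, if $\rho$ is the indicator of $(0,\infty)$, the left side equals $h_\lambda(r)$ by the Neyman--Pearson lemma. Now smooth the indicator inside $[-u,u]$, where $u\le1/8$. If $|\ell|r_0\le1/8$, the probability that $|\sqrt r\,G-\ell r\pm\frac12|\le u$ is at most $16r_0$ for $r\le r_0$, and at most $u/\sqrt{r_0}$ for $r\ge r_0$. Choosing first $r_0$ and then $u$ small gives \eqref{eq:rho}.

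\emph{Deleting principal components.} Clip with $M=\theta^{-1/4}$, and let $\zeta=\theta^{1/2}$. The matrix $\Sigma=\E\,a(\xi)a(\xi)^\top$ has trace at most $\sigma^2$. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalues larger than $\zeta$. Its rank is at most $\sigma^2/\zeta$. Put $\tilde a(x)=(I-\Pi)a(x)$ and $Z=\tilde a(\xi)$. Then
\begin{equation}\label{eq:Z}
\E\norm Z_2^2\le\sigma^2,\qquad\E ZZ^\top\preceq\zeta I,\qquad\norm Z_\infty\le6\theta^{1/4}.
\end{equation}
For the last bound, $\zeta\Pi\preceq\Sigma$ gives $\Pi_{ii}\le(2M\theta)^2/\zeta$, so that $|(\Pi a(\xi))_i|\le\Pi_{ii}^{1/2}\norm{a(\xi)}_2\le4\theta^{1/4}$.

We use the test $\rho(L_s(x))$, where $L_s(x)=\ip s{\tilde a(x)}-\ell\norm{\tilde a(x)}_2^2$. By \eqref{eq:clip},
\[
\Big|L_s(\xi\pm\theta s/2)-L_s(\xi)\mp\tfrac12\Big|\le\frac V{2M^2}+\frac\theta2\norm{\Pi s}_2+2|\ell|M\theta .
\]
For $y\in\R^d$ define $F(y)=\E\,\Psi(\ip yZ-\ell\norm Z_2^2)$. Since $\rho$ is Lipschitz and $H_\lambda$ is unchanged by a common translation,
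\begin{equation}\label{eq:HF}
H_\lambda(P,P+\theta s)\ge F(s)-C\big(\theta^{1/2}+\theta\norm{\Pi s}_2\big).
\end{equation}
The error term tends to zero in mean, because $\E\norm{\Pi s}_2^2\le\sigma^2/\zeta$.

\emph{Mean and variance of $F(s)$.} Apply \eqref{eq:lindeberg} conditionally on $Z$. By \eqref{eq:rho}, \eqref{eq:Z} and Jensen's inequality,
\[
\E_sF(s)\ge\E h_\lambda(\norm Z_2^2)-\gamma/2-C\,\E\sum_i|Z_i|^3\ge\Lambda_\lambda(\sigma^2)-\gamma/2-C\theta^{1/4}.
\]
For every unit vector $e$ we have $|\ip{\nabla F}e|\le C\,\E|\ip Ze|\le C\sqrt\zeta$. We also have $|\partial_i^2F|\le C\,\E Z_i^2$. Let $D_iF(s)$ be half the difference between the values of $F$ at $s_i=1$ and at $s_i=-1$. By the mean value theorem it differs from $\partial_iF(s)$ by at most $C\,\E Z_i^2$. The Poincar\'e inequality on the discrete cube \citep[Chapter 2]{odonnell} now gives
\[
\operatorname{Var}_sF(s)\le\sum_i\E_s(D_iF)^2\le C\zeta+C\sum_i(\E Z_i^2)^2\le C'\zeta .
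\]
The lemma follows from \eqref{eq:HF} and the inequalities of Markov and Chebyshev.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
The marginal of $\cD$ on $A$ is robust, since a base classifier may ignore the other coordinates. So we may assume that $A$ consists of all $d$ coordinates, and that $\sigma^2=K(\delta)-\gamma$ is positive. By Lemma~\ref{lem:K} and compactness, there is a $\gamma'>0$ with
\[
\lambda\alpha+\Lambda_\lambda(\sigma^2)\ge\tfrac12+4\gamma'\qquad\text{for all }\lambda\in\big[\tfrac12,\tfrac1{1-\delta}\big].
\]
Suppose that $\E\norm{\eta/t}_2^2\le\sigma^2d$. Apply Lemma~\ref{lem:most}, with error $\gamma'$, at each point of a finite $\gamma'$-net of this interval. Once $d\ge n_0(\delta,\gamma)$, some $s$ is good for all points of the net. Both $H_\lambda$ and $\Lambda_\lambda$ are $1$-Lipschitz in $\lambda$, so
\[
\lambda\alpha+H_\lambda(\cD,\cD+t\theta s)\ge\tfrac12+\gamma'
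\]
on the whole interval. This contradicts Lemma~\ref{lem:dual} and proves the lower bound. The remaining assertions are Lemmas~\ref{lem:spiked} and~\ref{lem:threshold}.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:schemes}}

Fix $p>2$, $t$ and $\delta$, and let $\epsilon=td^{1/p-1/2}$, which tends to zero. A channel with a single output has $I_W=0$ and $R_W\le1$. Switching to such a channel with probability $\gamma$ multiplies $B$ by $1-\gamma$ and adds at most $\gamma$ to the risk. We call this operation \emph{dilution}.

\begin{lemma}\label{lem:converse}
$\liminf_{d\to\infty}D_{d,p}(\epsilon,\delta)\ge\cE_p(t,\delta)$.
\end{lemma}

\begin{proof}
Denote the left side by $D$. Take stable schemes $Q$, along a sequence of dimensions, whose errors tend to $D$. Fix $\omega$ and $0<\tau<1$. Extend each $Q$ to inputs $u\in\R^d$ by first clipping $u$ to $\bar u\in[0,1]^d$. Clip the output as well, and round each of its coordinates to a fixed finite $\tau$-net $\cS\subset[0,1]$. The resulting kernels are stable on $\R^d$, and uniformly in $u$,
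\begin{equation}\label{eq:error}
\tfrac1d\,\E_{Y\sim Q_u}\norm{Y-\bar u}_2^2\le D+2\tau+o(1).
\end{equation}
Let $k(u)=1/(4\tau\cosh^2(u/2\tau))$ be the logistic density. It satisfies $\int|u|k(u)\,du\le2\tau$ and $|k'|+|k''|\le C_\tau k$. Put $m(u)=\int k(u-x)\,\omega(dx)$.

\emph{Step 1: the limiting channel.} Let $U$ have i.i.d.\ coordinates with density $m$, let $Y\sim Q_U$, and let $\nu_d$ be the empirical measure of the $d$ pairs $(U_i,Y_i)$. The first marginal of $\E\nu_d$ is $m$, so the laws of the $\nu_d$ are tight. Pass to a subsequence along which $\nu_d$ converges in law to a random probability measure $\nu$ on $\R\times\cS$. By the law of large numbers, the first marginal of $\nu$ is almost surely $m$. Write $\nu(du,\{y\})=\Gamma_y(u)m(u)\,du$, where $\Gamma_y\ge0$ and $\sum_y\Gamma_y=1$, and define
\[
W_y(x)=\int\Gamma_y(u)\,k(u-x)\,du .
\]
After discarding the outputs with $W_y\equiv0$, this is a random pixel channel with $|W_y'|+|W_y''|\le C_\tau W_y$. For $x,y\in[0,1]$ we have $(y-x)^2\le(y-\bar u)^2+2|u-x|$. With \eqref{eq:error}, this gives
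\begin{equation}\label{eq:risk}
\E\int R_W\,d\omega\le\E\int(y-\bar u)^2\,d\nu+4\tau\le D+6\tau .
\end{equation}
Steps 2 to 4 show that $B(\omega,W)\le\delta$.

\emph{Step 2: a random attack.} Fix a bounded Borel function $w\ge0$ with $\norm w_{L^p(\omega)}<1$. Take independent $X_i\sim\omega$, $N_i\sim k$ and uniform signs $s_i$, and now put
\[
Z=X+N,\qquad v_i=t\,s_iw(X_i)/\sqrt d,\qquad U=Z+v/2,\qquad Y\sim Q_U .
\]
By Taylor's theorem, the law of $(X_i,s_i,U_i)$ is
\begin{equation}\label{eq:joint}
\frac12\Big[k(u-x)-\frac{t\,s\,w(x)}{2\sqrt d}\,k'(u-x)+O(d^{-1})\,k(u-x)\Big]\,\omega(dx)\,du,\qquad s=\pm1 .
\end{equation}
So $U_i$ has density $(1+O(d^{-1}))m$, whose $\chi^2$-divergence from $m$ is $O(d^{-2})$. The law of $(U,Y)$ is therefore within $O(d^{-1/2})$ in total variation of its law in Step 1. In particular, the new empirical measure $\nu_d$ has the same limit $\nu$ in law, whichever $w$ we chose.

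Let $f(X,Z,s,Y)\in[-1,1]$ be odd in $s$, and let $Y'\sim Q_{Z-v/2}$. With probability $1-o(1)$ we have $\norm v_p\le\epsilon$. Stability then gives $\E f(X,Z,s,Y)-\E f(X,Z,s,Y')\le2\delta+o(1)$. Replacing $s$ by $-s$ shows that these two expectations are opposite. Hence
\begin{equation}\label{eq:odd}
\E f(X,Z,s,Y)\le\delta+o(1).
\end{equation}

\emph{Step 3: one statistic.} For a bounded Borel function $g$ on $[0,1]\times\cS$, let $L_g=d^{-1/2}\sum_is_ig(X_i,Y_i)$ and
\begin{align*}
a_g(u,y)&=-\frac1{m(u)}\int w(x)g(x,y)k'(u-x)\,\omega(dx),\\
b_g(u,y)&=\frac1{m(u)}\int g(x,y)^2k(u-x)\,\omega(dx).
\end{align*}
Both functions are bounded and Lipschitz in $u$. Thus
\[
A_g(\nu')=\frac{\int a_g\,d\nu'}{(1+\int b_g\,d\nu')^{1/2}}
\]
is a bounded, weakly continuous function of the probability measure $\nu'$.

The output $Y$ depends on $(X,N,s)$ only through $U$. Given $(U,Y)$, the pairs $(X_i,s_i)$ are therefore independent, and each has its conditional law given $U_i$. By \eqref{eq:joint}, $L_g$ has conditional mean $\frac t2\int a_g\,d\nu_d+O(d^{-1/2})$ and conditional variance $\int b_g\,d\nu_d+O(d^{-1})$. Its summands are $O(d^{-1/2})$. Using \eqref{eq:lindeberg} and the identity $\E\Phi(\mu+\sqrt r\,G)=\Phi(\mu/\sqrt{1+r})$, we get
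\begin{equation}\label{eq:one}
\E\big[2\Phi(L_g)-1\mid U,Y\big]=T\big(tA_g(\nu_d)\big)+O(d^{-1/2}),
\end{equation}
uniformly in $(U,Y)$.

\emph{Step 4: choosing the statistic from the data.} Fix $g_1,\dots,g_J$ and $n>0$. Let $\chi_j(\nu')$ be weights that sum to one and are proportional to $\exp(nA_{g_j}(\nu'))$. Let $\hat\nu_d$ be the empirical measure of the pairs $(Z_i,Y_i)$. It is a function of $(Z,Y)$ alone, so
\[
f=\sum_j\chi_j(\hat\nu_d)\big(2\Phi(L_{g_j})-1\big)
\]
is odd in $s$. Since $\norm{U-Z}_\infty=O(d^{-1/2})$, we have $\chi_j(\hat\nu_d)=\chi_j(\nu_d)+O(d^{-1/2})$. Combine \eqref{eq:odd} with \eqref{eq:one}, let $d\to\infty$, and then let $n\to\infty$. The result is
\[
\E\max_{j\le J}T\big(tA_{g_j}(\nu)\big)\le\delta .
\]
On a separable metric space, the supremum of a family of continuous functions equals the supremum of a countable subfamily. Bounded convergence therefore gives $\E\sup_gT(tA_g(\nu))\le\delta$.

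By the definition of $W$,
\[
\int a_g\,d\nu=\int w\sum_yg(\cdot,y)W_y'\,d\omega,\qquad
\int b_g\,d\nu=\int\sum_yg(\cdot,y)^2W_y\,d\omega .
\]
Take $g(\cdot,y)=n\,w\,W_y'/W_y$, and $g=0$ on the discarded outputs. Letting $n\to\infty$ shows that $\sup_gA_g(\nu)\ge(\int w^2I_W\,d\omega)^{1/2}$. Hence $\E\,T(t(\int w^2I_W\,d\omega)^{1/2})\le\delta$. Monotone convergence extends this to all $w\ge0$ with $\norm w_{L^p(\omega)}\le1$, so $B(\omega,W)\le\delta$.

\emph{Step 5: finitely many channels.} The functions $R_W$ and $I_W$ are bounded and Lipschitz, with constants depending only on $\tau$. By the Arzel\`a--Ascoli theorem we may round $W$ to finitely many values while changing both functions by at most $\gamma$ uniformly. Since $\int w^2d\omega\le1$ and $T$ is $1$-Lipschitz, $B$ grows by at most $t\sqrt\gamma$. Dilution restores $B\le\delta$ and adds at most $t\sqrt\gamma/\delta$ to the risk. Let $\gamma\to0$ and then $\tau\to0$. By \eqref{eq:risk}, the infimum in the definition of $\cE_p(t,\delta)$ is at most $D$ for our arbitrary $\omega$.
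\end{proof}

\begin{lemma}\label{lem:direct}
$\limsup_{d\to\infty}D_{d,p}(\epsilon,\delta)\le\cE_p(t,\delta)$.
\end{lemma}

\begin{proof}
Give the probability measures on $[0,1]$ the Wasserstein-$1$ metric, which makes them a compact space. If $W$ takes the values $W^1,\dots,W^n$, then $B(\omega,W)$ is continuous in $\omega$. To see this, note that the vectors $(\int w^2I_{W^l}\,d\omega)_{l\le n}$ with $\norm w_{L^p(\omega)}\le1$ form a bounded convex set. By H\"older duality its support function is
\[
e\mapsto\Big\lVert\Big(\sum_le_lI_{W^l}\Big)_+\Big\rVert_{L^{p/(p-2)}(\omega)},
\]
with exponent $1$ when $p=\infty$. This is jointly continuous in $(e,\omega)$, so the closure of the set varies continuously in the Hausdorff metric. Finally, $B$ is the supremum of a fixed continuous function over the set.

Fix $\gamma>0$. By dilution, each $\omega$ has a finitely valued random channel with $B<\delta$ and with risk less than $\cE_p(t,\delta)+\gamma$. By compactness there are a number $\delta'<\delta$, a finite open cover $(O_j)$ and finitely valued random channels $W^{(j)}$ such that
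\[
B(\omega,W^{(j)})\le\delta',\qquad\E\int R_{W^{(j)}}\,d\omega\le\cE_p(t,\delta)+\gamma\qquad\text{for all }\omega\in O_j .
\]
Let $(\chi_j)$ be a Lipschitz partition of unity subordinate to this cover. On input $x$, with empirical measure $\omega_x$, the scheme picks $j$ with probability $\chi_j(\omega_x)$, draws one value of $W^{(j)}$, and applies that channel to all pixels independently. Its error is at most $\cE_p(t,\delta)+\gamma$ at every $x$.

It remains to check stability. Let $x'=x+v$ with $\norm v_p\le\epsilon$, so that $\norm v_\infty\le\epsilon$ and $\norm v_2\le t$. Fix one of the finitely many channels $W$ in use. Under input $x$, the variable $W_{Y_i}(x_i')/W_{Y_i}(x_i)-1$ has mean zero and equals $v_iW'_{Y_i}(x_i)/W_{Y_i}(x_i)+O(v_i^2)$. So the log-likelihood ratio $L$ of the two product laws is a sum of independent terms of size $O(|v_i|)$. It has mean $-\mu^2/2+O(\epsilon)$ and variance $\mu^2+O(\epsilon)$, where $\mu^2=\sum_iv_i^2I_W(x_i)$. Apply \eqref{eq:lindeberg} to smooth uniform approximations of $z\mapsto(1-e^z)_+$. The total variation distance between the product laws is then
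\[
\E(1-e^L)_+=T(\mu)+o(1),
\]
uniformly in $x$ and $v$.

Let $w(z)^2$ be the average of $d\,v_i^2/t^2$ over the indices $i$ with $x_i=z$. Then $\mu^2=t^2\int w^2I_W\,d\omega_x$ for every $W$, and $\norm w_{L^p(\omega_x)}\le1$ by Jensen's inequality. The distance between $\omega_x$ and $\omega_{x'}$ is at most $\epsilon$. Therefore
\[
\tv(Q_x,Q_{x'})\le\sum_j|\chi_j(\omega_x)-\chi_j(\omega_{x'})|+\sum_j\chi_j(\omega_x)B(\omega_x,W^{(j)})+o(1)\le\delta'+o(1),
\]
and the scheme is stable for all large $d$.
\end{proof}

Lemmas~\ref{lem:converse} and~\ref{lem:direct} together prove Theorem~\ref{thm:schemes}.

\begin{proof}[Proof of Corollary \ref{cor:ends}]
The additive noise of Theorem~\ref{thm:stable} has error $\kappa(\delta)t^2$. The scheme that outputs $x$ with probability $\delta$ and $(\frac12,\dots,\frac12)$ otherwise is stable at every radius, and has error $(1-\delta)/4$. With Theorem~\ref{thm:schemes}, these give the upper bounds.

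For the lower bounds, let $B(\omega,W)\le\delta$, and write $J=\int I_W\,d\omega$ and $R=\int R_W\,d\omega$. The choice $w\equiv1$ gives $\E\,T(t\sqrt J)\le\delta$.

First let $\omega$ have density $2\sin^2(\pi x)$, which vanishes at the endpoints and has Fisher information $4\pi^2$. For such a prior, the van Trees inequality \citep{gill} states that $R\ge1/(J+4\pi^2)$. Hence $\sqrt J\ge R^{-1/2}-2\pi$. Since $0\le T'\le1/\sqrt{2\pi}$,
\[
\delta+3t\ge\E\,T(t/\sqrt R)=\E\,h_1(R/t^2)\ge\Lambda_1(\E R/t^2).
\]
Thus $\E R\ge\kappa(\delta+3t)t^2$.

Next let $0<\gamma<1/12$, and let $\omega$ have mass $(1-\gamma)/2$ at each of $0$ and $1$ and density $\gamma$ between them. The mean output $\bar y(x)=\sum_yyW_y(x)$ satisfies $|\bar y'|\le\sqrt{I_W}$ by Cauchy--Schwarz, so its oscillation is at most $\sqrt{J/\gamma}$. If $J\le\gamma^3$, it follows that
\[
R\ge\int(x-\bar y(x))^2\,d\omega\ge\operatorname{Var}(\omega)-2\gamma\ge\tfrac14-3\gamma .
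\]
By Markov's inequality, $\Pr(J>\gamma^3)\le\delta/T(t\gamma^{3/2})$. Letting $t\to\infty$ and then $\gamma\to0$ gives $\liminf_{t\to\infty}\cE_p(t,\delta)\ge(1-\delta)/4$.

Finally, a fixed $\epsilon$ exceeds $td^{1/p-1/2}$ for each $t$ and all large $d$, and $D_{d,p}$ is nondecreasing in the radius. This proves the last assertion.
\end{proof}

\section{Conclusions}

We have found the asymptotically least noise that certifies an $\ell_p$ ball for all base classifiers, for every $p\ge2$ and every score gap. This settles the tightness question of \citet{blum} to leading order in high dimensions: the $\ell_p$ ball costs exactly as much as the Euclidean ball that encloses it. For $p>2$ and any fixed radius, neither input-dependent noise nor denoising improves on random erasure in the limit.

Several questions remain. We have not computed the constant in the error term of Theorem~\ref{thm:stable}, and we give no rates in Theorems~\ref{thm:robust} and~\ref{thm:schemes}. We know no closed form for $\cE_p(t,\delta)$ at intermediate $t$. Theorem~\ref{thm:schemes} concerns the worst-case reconstruction of images with continuous intensities, so it does not rule out accurate classification on a structured family of images.

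\appendix

\section{The Gaussian Profile}\label{app:profile}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
Put $\mu=r^{-1/2}$ and $\ell=\log\lambda$. By the Neyman--Pearson lemma and differentiation,
\[
h_\lambda(r)=\Phi\Big(\frac\mu2-\frac\ell\mu\Big)-\lambda\Phi\Big(-\frac\mu2-\frac\ell\mu\Big),\qquad
h_\lambda'(r)=-\frac{\mu^3}2\,\varphi\Big(\frac\mu2-\frac\ell\mu\Big).
\]
The derivative of $\log(-h_\lambda')$ with respect to $\mu$ is $3/\mu-\mu/4+\ell^2/\mu^3$, which decreases strictly from $+\infty$ to $-\infty$. So $h_\lambda$ is strictly concave up to one point and convex after it. Also $h_\lambda'(0+)=0$.

The ratio $(1-h_\lambda(r))/r$ tends to zero at both ends of $(0,\infty)$ and increases strictly on the concave part. It therefore has a maximizer $r_\lambda$ in the convex part. The line through $(0,1)$ and $(r_\lambda,h_\lambda(r_\lambda))$ lies below $h_\lambda$ and is tangent to it at $r_\lambda$. Let $\Lambda_\lambda$ equal this line on $[0,r_\lambda]$ and equal $h_\lambda$ afterwards. It is convex, differentiable, strictly decreasing and at most $h_\lambda$. Convexity gives $\Lambda_\lambda(r)\le1-q+qh_\lambda(r/q)$, with equality at $q=\min\{1,r/r_\lambda\}$. Through this formula, $\Lambda_\lambda$ inherits the Lipschitz property in $\lambda$ from $H_\lambda$.

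For $\lambda=1$ write $r=1/(4z^2)$. Then $h_1(r)=2\Phi(z)-1$, and the ratio is $8z^2\Phi(-z)$. Its only positive critical point is $z_*$, because $\Phi(-z)/(z\varphi(z))$ decreases strictly. Hence $\Lambda_1(\kappa(\delta))=\delta$. Finally, $\kappa|\Lambda_1'(\kappa)|$ equals $z_\delta\varphi(z_\delta)\ge c\delta$ for $\delta\le\delta_0$, and equals $1-\delta$ for $\delta\ge\delta_0$.
\end{proof}

\section{Robustness of the Spiked Gaussian}

\begin{lemma}\label{lem:spiked}
Let $p\ge2$, $1-\delta/2<q\le1$ and $\tau=t/\mu_\delta(q)$. Then $\cG_{q,\tau}$ is $(\epsilon,\delta)$-robust in $\ell_p$, and $\E\eta_i^2=t^2q/\mu_\delta(q)^2$.
\end{lemma}

\begin{proof}
The second moment is $q\tau^2$. For $u\in[0,1]$ let
\[
\beta(u)=1-q+q\,\Phi\big(\Phi^{-1}(\min\{u/q,1\})+\mu_\delta(q)\big).
\]
This function is concave, is strictly increasing on $[0,q]$, and has $\beta(\alpha)=1/2$ at $\alpha=(1-\delta)/2<q$. Let $\norm v_p\le\epsilon$, so that $\norm v_2\le t$. The Neyman--Pearson lemma, applied to the Gaussian component, gives $(\cG_{q,\tau}+v)f\le\beta(\cG_{q,\tau}f)$ for all $0\le f\le1$. If two labels satisfy $G_y(x)-G_{y'}(x)>\delta$, then
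\begin{align*}
G_y(x+v)-G_{y'}(x+v)&\ge1-\beta\big(1-G_y(x)\big)-\beta\big(G_{y'}(x)\big)\\
&\ge1-2\beta\Big(\frac{1-G_y(x)+G_{y'}(x)}2\Big)>1-2\beta(\alpha)=0 .
\end{align*}
So a label that wins at $x$ with gap larger than $\delta$ also wins at $x+v$.
\end{proof}

\begin{lemma}\label{lem:threshold}
The minimum defining $K(\delta)$ is attained, and $\frac12z_\delta^{-2}\le K(\delta)\le z_\delta^{-2}$. Equality holds on the right if and only if $\delta\le\delta_1$.
\end{lemma}

\begin{proof}
The function $\mu_\delta$ increases from $0$ to $\mu_\delta(1)=z_\delta$, and $q>1/2$ on its domain. This proves the first sentence. Let $m(u)=u/\varphi(\Phi^{-1}(u))$, which is increasing because $\Phi$ is log-concave. The derivative of $\mu_\delta(q)/\sqrt q$ has the sign of
\[
2q\mu_\delta'(q)-\mu_\delta(q)=2m\Big(\frac1{2q}\Big)+2m\Big(\frac{1-\delta}{2q}\Big)-\mu_\delta(q),
\]
which decreases strictly in $q$. Thus $q=1$ is optimal exactly when this expression is nonnegative at $q=1$, that is, when
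\[
z_\delta\le\sqrt{2\pi}+2m\Big(\frac{1-\delta}2\Big)=\sqrt{2\pi}+\frac{1-\delta}{\varphi(z_\delta)} .
\]
As $\delta$ grows, the left side increases from $0$ to $\infty$ and the right side decreases. The condition is therefore $\delta\le\delta_1$. Numerically, $z_{\delta_1}\approx3.099$.
\end{proof}

\end{document}
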